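# The steepest descent direction admits no polynomial acceleration in vector optimization with many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected gradient method for vector optimization replaces the negative gradient by a direction $v(x)$, obtained from a max-type subproblem. We show that, when the number of objectives is not bounded in advance, the plain method makes nearly the best possible use of this direction. We consider all deterministic algorithms which compute $v$ at $N$ points and otherwise see the problem as line searches do, through a bounded number of maxima, over the objectives, of expressions in their values and directional derivatives. On smooth convex problems with a bounded initial level set, every such algorithm has worst-case error at least $N^{-1-o(1)}$. The projected gradient method attains $O(N^{-1})$, while for one objective the same class of algorithms attains $O(N^{-2})$. For strongly convex objectives with condition number $\kappa$, and with the maxima restricted to finitely valued tests such as Armijo's, $\kappa^{1-o(1)}$ directions are needed to divide $\|v\|$ by three. In the hard problems, the numbers of objectives and variables are proportional to the number of queries.

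**Key words:** weak efficiency, projected gradient methods, steepest descent direction, acceleration, oracle complexity.

## 1 Introduction

### 1.1 The problem

Graña Drummond and Iusem [7] studied the minimization of $f:\mathbb R^n\to\mathbb R^m$ over a closed convex set $C$, in the order induced by a cone $K$. Their method avoids a scalarization fixed in advance. At $x\in C$ it moves along the minimizer, over $v\in C-x$, of $\frac12\|v\|^2+\beta\varphi(J_f(x)v)$. Here $\varphi(z)=\max_{y\in G}\langle y,z\rangle$, and $G$ is a compact set of generators of the positive polar cone of $K$. They showed that the basic convergence theorems of the scalar-valued method survive when this direction takes the place of the projected gradient.

We ask how far this substitution can be taken. In the scalar-valued case the gradient supports methods much faster than steepest descent. Is the same true of its substitute?

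Since our answer is a lower bound, it suffices to treat $C=\mathbb R^n$ and $K=\mathbb R^m_+$, with $G$ the canonical basis. Then $\beta$ only rescales the direction

$$v(x)=\operatorname{argmin}_{v\in\mathbb R^n}\Big\{\tfrac12\|v\|^2+\max_{1\le i\le m}\langle\nabla f_i(x),v\rangle\Big\}.\tag{1}$$

We measure the error at $x$ by $\|v(x)\|$ and by the merit function used in [14, 15],

$$u(x)=\sup_{z\in\mathbb R^n}\ \min_{1\le i\le m}\,[f_i(x)-f_i(z)].$$

For convex objectives, both vanish exactly at the weakly efficient points. For $m=1$ they are $\|\nabla f(x)\|$ and $f(x)-\inf f$.

A function is *$L$-smooth* if its gradient is Lipschitz continuous with constant $L$. The initial point is always $x^0=0$. We consider two classes of problems.

- $\mathcal C(L,R)$: each $f_i$ is convex and $L$-smooth, and $f(x)\preceq f(0)$ implies $\|x\|\le R$.
- $\mathcal S(L,\mu)$: each $f_i$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$.

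### 1.2 The scalar-valued case

For $m=1$, steepest descent has error $O(LR^2/N)$ after $N$ steps on $\mathcal C(L,R)$. On $\mathcal S(L,\mu)$ it divides the norm of the gradient by three in $O(\kappa\log 2\kappa)$ steps. Nesterov's method uses the same information and improves these bounds to $O(LR^2/N^2)$ and $O(\sqrt\kappa\log 2\kappa)$. The exponents $2$ and $1/2$ are optimal [10, 11].

The lower bounds rest on two devices, both of which we borrow. One is a chain of subspaces along which each gradient advances by a single step. The other is an adversary who chooses the position of the chain while the algorithm runs; see [10] and [2].

### 1.3 Methods for vector-valued problems

The direction (1) was introduced as the basis of a descent method in [4], and extended to general cones in [8] and to constrained problems in [7]; see also [6]. With stepsize $1/L$, the method has the rates of scalar steepest descent [5, 14].

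Several schemes combine (1) with memory. They include the conjugate gradient methods of Lucambio Pérez and Prudente [9] and, in continuous time, the inertial system of Attouch and Garrigos [1]. El Moudden and El Mouatasim [3] added Nesterov's extrapolation. They obtained the rate $O(N^{-2})$ under the assumption that the multipliers of the subproblem are eventually constant, which amounts to a fixed scalarization.

Tanabe, Fukuda and Yamashita [15] and Sonntag and Peitz [13] obtained $u(x^N)=O(N^{-2})$ without that assumption. Both changed the subproblem, by inserting differences of function values or a momentum term. Their results leave open whether such a change is necessary. The closest work on lower bounds is that of Sampaio [12]. It transfers scalar lower bounds to multiobjective problems by embedding scalar instances, so it does not separate the two cases.

### 1.4 Direction methods

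A *direction method* is a deterministic procedure which knows $n$, $m$ and the constants of the class. It makes adaptive calls of the following two kinds, and then returns a point $\hat x$.

i) A *direction call* submits any $x\in\mathbb R^n$ and receives $v(x)$.

ii) A *scalar call* submits $j\ge1$ pairs $(x_1,d_1),\dots,(x_j,d_j)$ of vectors in $\mathbb R^n$ and a function $\zeta:\mathbb R^{2j}\to\mathbb R$. It receives
$$\max_{1\le i\le m}\zeta\big(f_i(x_1),\langle\nabla f_i(x_1),d_1\rangle,\dots,f_i(x_j),\langle\nabla f_i(x_j),d_j\rangle\big).\tag{2}$$
The function $\zeta$ must be continuous or have finite range. In the second case we call it a *test*.

The method has *budget* $(N,q)$ if it makes at most $N$ direction calls and submits at most $q$ pairs in all its scalar calls together.

Values such as $\varphi(J_f(x)d)$ and $\varphi(f(x)-f(x'))$ are scalar calls, and the Armijo inequality of [7] is a test. Thus the model contains the steepest descent method with Armijo search, and every momentum scheme built on (1). It also contains the conjugate gradient formulas of [9], with any line search that uses a bounded number of scalar calls. We require neither descent nor that the iterates lie in the span of earlier directions. For $m=1$, direction methods are the usual deterministic first-order methods.

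### 1.5 Lower bounds for direction methods

Throughout, $\omega(N)=\exp\big(c_0\sqrt{\log 2N}\big)$, where $c_0$ is a sufficiently large absolute constant. Thus $\omega(N)=N^{o(1)}$.

Let $m\ge 2N+q+2$ and $n\ge2m$. We prove in Section 3 that every direction method with budget $(N,q)$ has, on some problem in $\mathcal C(L,R)$,

$$u(\hat x)\ge\frac{LR^2}{N\,\omega(N)},\qquad \|v(\hat x)\|\ge\frac{LR}{N\,\omega(N)}.\tag{3}$$

So, among bounds which are uniform in $m$ and $n$, those of the method of [7] with stepsize $1/L$ are optimal up to a factor $N^{o(1)}$. We also prove (3), with $m=N+2$, for methods which know the whole problem, depend continuously on it, and move in the span of their directions.

In Section 4 we treat direction methods whose scalar calls are tests, with the same conditions on $m$ and $n$. On $\mathcal S(L,\mu)$ they need $\kappa^{1-o(1)}$ direction calls to divide $\|v\|$ by three.

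All these results come from one recursive construction, given in Section 2.

## 2 The basic construction

### 2.1 Preliminaries

By duality, $-v(x)$ is the point of least norm in the convex hull of the $\nabla f_i(x)$. In particular $\langle\nabla f_i(x),v(x)\rangle\le-\|v(x)\|^2$ for all $i$. The next proposition gives a converse, and records the known upper bounds.

**Proposition 1.**

i) *If $\langle\nabla f_i(x),w\rangle\le-\|w\|^2$ for all $i$, and $\nabla f_j(x)=-w$ for some $j$, then $v(x)=w$.*

ii) *Let $x^{k+1}=x^k+v(x^k)/L$. On $\mathcal C(L,R)$, for $N\ge2$, we have $u(x^N)\le LR^2/(2N)$ and $\min_{k<N}\|v(x^k)\|\le3LR/N$. On $\mathcal S(L,\mu)$ we have $\|v(x^N)\|^2\le\kappa(1-1/\kappa)^N\|v(0)\|^2$.*

*Proof.* i) The objective in (1) is at least $\frac12\|v-w\|^2-\frac12\|w\|^2$, with equality at $v=w$.

ii) The first bound is Theorem 5.2 of [14]. Step $k$ decreases every $f_i$, and hence $u$, by at least $\|v(x^k)\|^2/(2L)$. Summing from $k=\lfloor N/2\rfloor$ to $N-1$ gives the second bound. On $\mathcal S(L,\mu)$, apply strong convexity to the convex combination of the $f_i$ whose gradient at $x$ is $-v(x)$. This gives the second inequality in

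$$\|v(x)\|^2/(2L)\le u(x)\le\|v(x)\|^2/(2\mu),\tag{4}$$

and the first follows from the decrease just noted. Together they yield the third bound. □

We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, componentwise for vectors. Let $h$ be the convex nondecreasing function defined by

$$h(0)=0,\qquad h'(t)=\min\{t_+,1\}.$$

We use three elementary facts.

- (a) $(h'(s)-h'(t))_+\le h'(s-t)$.
- (b) If $e$ is $B$-smooth and $\|\nabla e\|^2\le A$, then $h\circ e$ is $(A+B)$-smooth. The same holds with $h$ replaced by any $1$-smooth function whose derivative lies in $[0,1]$.
- (c) If $e$ is nonnegative and $B$-smooth, then $\|\nabla e\|^2\le2Be$.

### 2.2 Clocks

By Proposition 1(i), we can prescribe a vector field and look for the objectives afterwards. For each point $y$ we need a convex function whose negative gradient at $y$ is the field, and which decreases fast enough along the field at the other points. The following definition adds what is needed for an induction.

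Fix an integer $M\ge2$. A *clock* of length $\ell\ge1$ and size $S\ge M$ consists of the following objects on a space $\mathbb R^d$ with $d\le S$:

- subspaces $\{0\}=V_0\subset V_1\subset\cdots$;
- a field $p:\mathbb R^d\times[0,1]\to[0,1]^d$;
- a concave function $c$, nondecreasing in each coordinate;
- a convex function $\pi\ge0$, nonincreasing in each coordinate;
- convex functions $F_{y,\eta}$, for $y\in\mathbb R^d$ and $\eta\in[0,1]$.

They must satisfy the following conditions for all $x,y\in\mathbb R^d$ and $\gamma,\eta\in[0,1]$.

**(C1)** $p(0,0)=0$, and $x\in V_k$ implies $p(x,\gamma)\in V_{k+1}$.

**(C2)** $c(0)=0$, $c\le1$ on $V_{\ell-1}$, and $\langle\nabla c(x),p(x,\gamma)\rangle\ge\gamma$.

**(C3)** $\pi(0)\le1$ and $\langle\nabla\pi(x),p(x,\gamma)\rangle+\|p(x,\gamma)\|^2\le\gamma^2$.

**(C4)** $\nabla F_{y,\eta}(y)=-p(y,\eta)$ and $\langle\nabla F_{y,\eta}(x),p(x,\gamma)\rangle+\|p(x,\gamma)\|^2\le\gamma(\gamma-\eta)_+$.

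**(C5)** $c$ is $S$-smooth and $\|\nabla c\|^2\le S$. The functions $\pi$ and $F_{y,\eta}$ are $MS$-smooth. The map $(x,y,\eta)\mapsto\nabla F_{y,\eta}(x)$ is bounded and continuous.

We call $\gamma$ the input and $c$ the reading. The reading advances at rate at least $\gamma$ along the field. Yet it stays at most $1$ on the subspace reached by $\ell-1$ evaluations of the field.

There is a clock of length $1$ and size $M$ on $\mathbb R$. Take $V_k=\mathbb R$ for $k\ge1$, and

$$p(x,\gamma)=\gamma,\qquad c(x)=x,\qquad\pi=0,\qquad F_{y,\eta}(x)=-\eta x.\tag{5}$$

The next proposition is the main step. It multiplies the length by $M$, while the size grows by a factor of order $M$ only.

**Proposition 2.** *If there is a clock of length $\ell$ and size $S$, then there is one of length $M\ell$ and size $550MS$.*

The new clock runs $M$ blocks in succession. Block $b$ contains a slow copy $w_b$ of the old clock, a rapid copy $z_b$, and a real variable $t_b$. Along the flow, $w_b$ decides when the next block starts and $t_b$ advances the new reading. An algorithm may exhaust the contribution of $t_b$ in one long step. This switches on $z_b$, which then advances the reading instead. A last variable $t_0$ slows down as the blocks start, to compensate for their motion.

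*Proof.* We construct unnormalized objects, marked with $\circ$, and rescale at the end.

*Step 1: the field.* The variables are $x=(t_0,\dots,t_{M+1},w_1,\dots,w_M,z_1,\dots,z_M)$, with $t_b\in\mathbb R$ and $w_b,z_b\in\mathbb R^d$. For $1\le b\le M$ put

$$s_b=c(w_b),\qquad r_b=c(z_b/\sqrt M),\qquad e_b=t_b-s_b-r_b,$$
$$\chi_b=h'(\max\{s_b,r_b\}-1),\qquad a_b=h'(\min\{e_b,\,3-r_b\}).$$

For $1\le b\le M+1$ let $g_b=\chi_1\cdots\chi_{b-1}$, so that $g_1=1$, and let $\gamma_b=\gamma g_b$. Put also

$$\alpha_b=\max\{a_b,\gamma_b/M\}\quad(b\le M),\qquad \rho=\frac1{\sqrt M}\Big(4M-\sum_{b=2}^{M+1}g_b\Big)\in[3\sqrt M,4\sqrt M].$$

A dot denotes the derivative along the field $p^\circ(x,\gamma)$, which we define by

$$\dot t_0=\gamma\rho,\qquad\dot t_b=\gamma_b,\qquad\dot w_b=p(w_b,\gamma_b),\qquad\dot z_b=\sqrt M\,p(z_b/\sqrt M,\alpha_b).$$

By (C2) for the old clock,

$$\dot s_b\ge\gamma_b,\qquad\dot r_b\ge\alpha_b,\qquad\dot e_b\le-a_b.\tag{6}$$

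*Step 2: the subspaces.* Set $V_j=\{0\}$ for $j<0$, and $V_0^\circ=\{0\}$. For $k\ge1$ define $V_k^\circ$ by the conditions

$$w_b,z_b\in V_{k-(b-1)\ell}\quad(1\le b\le M),\qquad t_b=0\ \text{ if }k\le(b-1)\ell\quad(1\le b\le M+1).$$

Let $x\in V_k^\circ$ and fix $b\ge1$. If $k\ge(b-1)\ell$, the velocities in block $b$ satisfy the conditions of $V^\circ_{k+1}$, by (C1).

If $k<(b-1)\ell$, then $w_{b-1},z_{b-1}\in V_{\ell-1}$. Hence $\chi_{b-1}=0$ and $\gamma_b=0$. When $b\le M$, the variables of block $b$ vanish, so $a_b=\alpha_b=0$. Thus all velocities in the block vanish.

It follows that $p^\circ(x,\gamma)\in V^\circ_{k+1}$. Clearly $p^\circ(0,0)=0$.

*Step 3: the reading.* Let $\sigma(t)=t-h(t-5)$. This function is concave, nondecreasing, at most $11/2$, and equal to $t$ for $t\le5$. Put

$$c^\circ=t_{M+1}+\sum_{b=1}^M[\sigma(t_b)+\sigma(r_b)].$$

Then $c^\circ$ is concave and nondecreasing, $c^\circ(0)=0$, and $c^\circ\le11M$ on $V^\circ_{M\ell-1}$. We claim that

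$$\dot c^\circ\ge\gamma.\tag{7}$$

Every term of $c^\circ$ has a nonnegative derivative, so it suffices to find one whose derivative is at least $\gamma$. If all $\chi_b$ equal $1$, the term $t_{M+1}$ will do.

Otherwise let $b$ be the first index with $\chi_b<1$. Then $\gamma_b=\gamma$ and $s_b,r_b<2$. If $t_b\le5$, the derivative of $\sigma(t_b)$ is $\gamma$. If $t_b>5$, then $a_b=1$, and the derivative of $\sigma(r_b)$ is at least $1$. This proves (7).

*Step 4: the function $\pi^\circ$.* Put

$$\pi^\circ=\sum_{b=1}^M\big[\pi(w_b)+M\pi(z_b/\sqrt M)+Mh(4-r_b)\big].$$

It is convex, nonnegative and nonincreasing, and $\pi^\circ(0)\le6M^2$. By (C3) and (6),

$$\dot\pi^\circ+\|p^\circ\|^2\le\gamma^2\rho^2+2\sum_{b=1}^{M+1}\gamma_b^2+M\sum_{b=1}^M\big[\alpha_b^2-h'(4-r_b)\alpha_b\big].$$

If $a_b>0$ then $r_b<3$. So $h'(4-r_b)\alpha_b\ge a_b^2$ in every case. Since $M\alpha_b^2\le Ma_b^2+\gamma_b^2$, we obtain

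$$\dot\pi^\circ+\|p^\circ\|^2\le[16M+3(M+1)]\gamma^2\le25M\gamma^2.\tag{8}$$

*Step 5: the objectives.* Fix a point $\bar x$ and an input $\bar\gamma$. Bars denote quantities evaluated there. Define $F^\circ=F^1+W$, where

$$F^1=-\bar\gamma\bar\rho\,t_0-\sum_{b=1}^{M+1}\bar\gamma_bt_b+\sum_{b=1}^M\Big[F_{\bar w_b,\bar\gamma_b}(w_b)+MF_{\bar z_b/\sqrt M,\,\bar\alpha_b}(z_b/\sqrt M)\Big],$$

$$W=\sum_{b=1}^M\big[4Mh(\bar s_b-s_b)+5M^2h(\bar r_b-r_b)+Mh(e_b-\bar e_b)\big].$$

Both are convex, because $s_b$ and $r_b$ are concave and $e_b$ is convex. Since $\nabla W(\bar x)=0$, we have $\nabla F^\circ(\bar x)=-p^\circ(\bar x,\bar\gamma)$.

Considering which term attains the maximum in $\alpha_b$, we find

$$M\alpha_b(\alpha_b-\bar\alpha_b)_+\le Ma_b(a_b-\bar a_b)_++\gamma_b(\gamma_b-\bar\gamma_b)_+.$$

Together with (C4), this gives

$$\dot F^1+\|p^\circ\|^2\le\gamma\rho(\gamma\rho-\bar\gamma\bar\rho)+3\sum_{b=1}^{M+1}\gamma_b(\gamma_b-\bar\gamma_b)_++M\sum_{b=1}^Ma_b(a_b-\bar a_b)_+.\tag{9}$$

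For the first two terms on the right we use

$$\gamma\rho(\gamma\rho-\bar\gamma\bar\rho)=\gamma(\gamma-\bar\gamma)\rho^2+\gamma\bar\gamma\rho(\rho-\bar\rho),$$
$$\rho(\rho-\bar\rho)\le4\sum_b(\bar g_b-g_b)_+-3\sum_b(g_b-\bar g_b)_+,$$
$$\gamma_b(\gamma_b-\bar\gamma_b)_+\le\gamma(\gamma-\bar\gamma)_++\gamma\bar\gamma(g_b-\bar g_b)_+.$$

The terms in $(g_b-\bar g_b)_+$ cancel. Telescoping the products gives

$$\bar g_b-g_b=\sum_{j<b}g_j(\bar\chi_j-\chi_j)\bar\chi_{j+1}\cdots\bar\chi_{b-1}\le\sum_{j=1}^Mg_j(\bar\chi_j-\chi_j)_+.$$

Since $\bar g_1=g_1$, we conclude from (9) that

$$\dot F^1+\|p^\circ\|^2\le25M\gamma(\gamma-\bar\gamma)_++\sum_{b=1}^M\big[4M\gamma_b(\bar\chi_b-\chi_b)_++Ma_b(a_b-\bar a_b)_+\big].\tag{10}$$

By fact (a),

$$(\bar\chi_b-\chi_b)_+\le h'(\bar s_b-s_b)+h'(\bar r_b-r_b),\qquad(a_b-\bar a_b)_+\le h'(e_b-\bar e_b)+h'(\bar r_b-r_b).$$

On the other hand, (6) gives

$$-\dot W\ge\sum_{b=1}^M\big[4M\gamma_bh'(\bar s_b-s_b)+5M^2\alpha_bh'(\bar r_b-r_b)+Ma_bh'(e_b-\bar e_b)\big].$$

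As $5M^2\alpha_b\ge4M\gamma_b+Ma_b$, the sum in (10) is at most $-\dot W$. Hence

$$\dot F^\circ+\|p^\circ\|^2\le25M\gamma(\gamma-\bar\gamma)_+.\tag{11}$$

*Step 6: smoothness and rescaling.* The functions $s_b,r_b,e_b$ are smooth with constants $S,\ S/M,\ S$. Their squared gradient norms are at most $S,\ S/M,\ 3S$. Different blocks have different variables, so fact (b) gives:

- $c^\circ$ is $(2S/M)$-smooth, and $\|\nabla c^\circ\|^2\le M+1+S\le3S$;
- $\pi^\circ$ is $3MS$-smooth;
- $F^\circ$ is smooth with constant $(1+8+10+4)MS=23MS$.

Let $\lambda=55M^{3/2}$. The new clock has the subspaces $V_k^\circ$, and its field and functions are

$$\frac{p^\circ(\lambda x,\gamma)}{5\sqrt M},\qquad\frac{c^\circ(\lambda x)}{11M},\qquad\frac{\pi^\circ(\lambda x)}{275M^2},\qquad\frac{F^\circ(\lambda x)}{275M^2},$$

where $F^\circ$ is formed with $\bar x=\lambda y$ and $\bar\gamma=\eta$. The components of this field lie in $[0,1]$.

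Step 2 gives (C1), and Step 3 gives (C2). Steps 4 and 5 give (C3) and (C4), after dividing (8) and (11) by $25M$.

The new reading is $550MS$-smooth, and its squared gradient norm is at most $75MS$. The other functions are $253M^2S$-smooth. Boundedness and continuity of the gradients of the objectives are inherited through the formulas of Step 5. This proves (C5). Finally, the new dimension is $2Md+M+2\le550MS$. □

We now iterate, and keep only what the later sections need.

**Proposition 3.** *For each $N\ge1$ there are a number $\Lambda\ge4$ with $\Lambda\le N\exp(O(\sqrt{\log2N}))$, a dimension $d\le\Lambda$, subspaces $\{0\}=V_0\subset V_1\subset\cdots$ of $\mathbb R^d$, and a field $P:\mathbb R^d\to\mathbb R^d_+$, with the following properties.*

i) *$P(V_k)\subset V_{k+1}$, $\ 1\le\|P\|^2\le\Lambda$, and $\|P(0)\|^2\le2$.*

ii) *For each $y$ there is a convex $\Lambda$-smooth $F_y$ with $\nabla F_y(y)=-P(y)$ and $\langle\nabla F_y,P\rangle\le-\|P\|^2$ on $\mathbb R^d$. The map $(x,y)\mapsto\nabla F_y(x)$ is bounded and continuous.*

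iii) *There is a convex $\Lambda$-smooth $E\ge0$ with $\langle\nabla E,P\rangle\le-\|P\|^2$ on $V_{2N-1}$. It satisfies $E(0)\le4$ and $E(x)\le8+\Lambda\|x_-\|^2$ for all $x$.*

*Proof.* Let $k=\lceil\sqrt{\log2N}\,\rceil$ and $M=\lceil(2N)^{1/k}\rceil$. Apply Proposition 2 to the clock (5), $k$ times. We obtain a clock of length $M^k\ge2N$ and size $S=M(550M)^k$. Put $\Lambda=3MS$. Since $M\le2(2N)^{1/k}$,

$$\Lambda\le12\cdot1100^k(2N)^{1+2/k}=N\exp(O(\sqrt{\log2N})).$$

Add one real coordinate $t$, which is free in $V_j$ for $j\ge1$. Define

$$P(t,x)=(1,p(x,1)),\qquad F_{(t',y)}(t,x)=-t+F_{y,1}(x),\qquad E=\pi+2h(2-c).$$

Taking $x=y=0$, $\eta=0$ and $\gamma=1$ in (C4) shows that $\|p(0,1)\|\le1$. The rest of (i) and (ii) follows directly from the definition of a clock.

On $V_{2N-1}$ we have $h'(2-c)=1$. There (C2) and (C3) give $\langle\nabla E,P\rangle\le1-\|p\|^2-2=-\|P\|^2$. Also $E(0)\le4$, and $E$ is smooth with constant $MS+4S\le\Lambda$. Since $E$ is nonincreasing, $E(x_+)\le4$. Smoothness and fact (c) then give $E(x)\le2E(x_+)+\Lambda\|x_-\|^2\le8+\Lambda\|x_-\|^2$. □

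### 2.3 From fields to problems

Proposition 3 provides infinitely many objectives. A given method, however, can distinguish only finitely many of them.

Let $H$ be a Hilbert space with subspaces $H_0\subset H_1\subset\cdots$, where $H_0$ has infinite dimension. Let $Q:H\to H$ satisfy $Q(H_k)\subset H_{k+1}$ and $\|Q\|\ge g>0$. A family $\mathcal F$ of convex $B$-smooth functions on $H$ *realizes* $Q$ if, for every $x\in H_{2N-1}$,

$$\langle\nabla\Phi(x),Q(x)\rangle\le-\|Q(x)\|^2\ \text{ for all }\Phi\in\mathcal F,\qquad\nabla\Phi_x(x)=-Q(x)\ \text{ for some }\Phi_x\in\mathcal F.\tag{12}$$

**Proposition 4.** *Let $\mathcal F$ realize $Q$, and fix $\Phi^1\in\mathcal F$, $m\ge2N+q+2$ and $n\ge2m$. Consider a direction method with budget $(N,q)$. Assume that, for each $\zeta$ it uses and all pairs in $H$, the supremum over $\mathcal F$ corresponding to (2) is attained. Then there are $\Phi^2,\dots,\Phi^m\in\mathcal F$ and a linear isometry $A:\mathbb R^n\to H$ such that, on the problem $f_i=\Phi^i\circ A$,*

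$$\|v(\hat x)\|\ge g,\qquad u(\hat x)\ge\frac{Ng^2}{2B},\qquad\|v(0)\|=\|Q(0)\|.$$

*Proof.* We define $A$ on a growing subspace $X\subset\mathbb R^n$, initially $\{0\}$, so that $A(X)\subset H_k$ after $k$ direction calls.

Whenever the method submits a vector outside $X$, we add it to $X$. We map the new unit vector, orthogonal to the old $X$, to a unit vector of $H_0$ orthogonal to the old $A(X)$.

We answer a scalar call with the maximum over all $\Phi\circ A$, $\Phi\in\mathcal F$. This involves only the part of $A$ already defined. We record a maximizer.

At a direction call at $x$, we record $\Phi_{Ax}$. If $Q(Ax)\notin A(X)$, we add to $X$ a unit vector orthogonal to it, and extend $A$ isometrically so that its range contains $Q(Ax)$. We answer $A^{-1}Q(Ax)$. Since $Q(H_k)\subset H_{k+1}$, the inclusion above is preserved.

When the method has returned $\hat x$, we make $N+1$ further direction calls ourselves. The first $N$ are at $z^0,\dots,z^{N-1}$, where $z^0=\hat x$ and $z^{j+1}=z^j+B^{-1}A^{-1}Q(Az^j)$. The last is at $0$. The arguments of all direction calls are mapped into $H_{2N-1}$.

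The construction uses at most $2q+2(2N+1)\le n$ dimensions and records at most $m-1$ functions. Extend $A$ isometrically to $\mathbb R^n$. Let $\Phi^2,\dots,\Phi^m$ list the recorded functions, with repetitions if necessary.

For the resulting problem, each scalar answer is correct, because the objectives come from $\mathcal F$ and include a maximizer. Each direction answer is correct, by (12) and Proposition 1(i). So the method does return $\hat x$ on this problem, and the two claims about $v$ hold. By (12) and $B$-smoothness, $f_i(z^{j+1})\le f_i(z^j)-g^2/(2B)$ for all $i$ and all $j<N$. Comparing $\hat x$ with $z^N$ gives the bound on $u$. □

## 3 The lower bound: convex case

Take the objects of Proposition 3, and let $\beta_0=\sup_y\|\nabla F_y(0)\|$. Let $\mathcal G$ be the set of all convex $\Lambda$-smooth functions $F$ on $\mathbb R^d$ such that

$$F(0)=0,\qquad\|\nabla F(0)\|\le\beta_0,\qquad\langle\nabla F,P\rangle\le-\|P\|^2\ \text{ on }\mathbb R^d.$$

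We give $C^1(\mathbb R^d)$ the topology of uniform convergence of values and gradients on compact sets. Then $\mathcal G$ is convex, and it is compact by the Arzelà–Ascoli theorem. Subtracting constants, we may assume that $F_y(0)=0$. Then $y\mapsto F_y$ is a continuous map into $\mathcal G$.

**Theorem 1.** *Let $L,R>0$, $N\ge1$, $q\ge0$, $m\ge2N+q+2$ and $n\ge2m$. For every direction method with budget $(N,q)$ there is an $f:\mathbb R^n\to\mathbb R^m$ in $\mathcal C(L,R)$ on which the output satisfies* (3).

*Proof.* Let $H=\ell^2\times\mathbb R^d$, with points $(x_*,x)$. Put $H_k=\ell^2\times V_k$ and $Q(x_*,x)=(0,P(x))$. Let $\mathcal F$ consist of the members of $\mathcal G$, regarded as functions on $H$, together with

$$\Phi^1(x_*,x)=2E(x)+\sqrt{1+\|x_*\|^2+\|x\|^2}.$$

On $H_{2N-1}$ we have $\langle\nabla\Phi^1,Q\rangle\le-2\|P\|^2+\|P\|\le-\|Q\|^2$. So $\mathcal F$ realizes $Q$, with $g=1$ and $B=3\Lambda$. The suprema in scalar calls are attained: by compactness if $\zeta$ is continuous, and trivially if it has finite range.

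Since $\Phi^1(0)\le9$ and $\Phi^1$ dominates the norm, every problem produced by Proposition 4 lies in $\mathcal C(3\Lambda,9)$. For $(L,R)=(3\Lambda,9)$, that proposition gives

$$\|v(\hat x)\|\ge1=\frac{LR}{27\Lambda},\qquad u(\hat x)\ge\frac N{6\Lambda}=\frac{N\,LR^2}{1458\,\Lambda^2}.\tag{13}$$

By the bound on $\Lambda$, these imply (3).

For other values of $L$ and $R$, use a substitution $f\mapsto af(\cdot/b)$ with $a,b>0$. It maps $\mathcal C(L,R)$ onto $\mathcal C(aL/b^2,bR)$ and preserves both $u/(LR^2)$ and $\|v\|/(LR)$. It also turns direction methods into direction methods with the same budget. □

One might suspect that the obstacle is only a shortage of information for choosing stepsizes and momentum parameters. The next result shows that, for continuous rules, complete information does not help.

A *continuous span method* assigns to each $f\in\mathcal C(L,R)$ points $x^0=0,x^1,\dots,x^N$ with

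$$x^k\in\operatorname{span}\{v(x^0),\dots,v(x^{k-1})\},$$

each depending continuously on $f$ in the topology above. The coefficients may use all function values, all Jacobians, or anything else about $f$.

**Theorem 2.** *For each $N\ge1$ there is an $n\le N\omega(N)$ with the following property. For all $L,R>0$ and every continuous span method for problems with $n$ variables and $N+2$ objectives, some $f\in\mathcal C(L,R)$ satisfies* (3) *with $\hat x=x^N$.*

*Proof.* Take $n=d$. By scaling, assume that $(L,R)=(3\Lambda,9)$. Given $(G_0,\dots,G_N)\in\mathcal G^{N+1}$, apply the method to

$$f=(\Phi^1(0,\cdot),G_0,\dots,G_N),$$

and form $(F_{x^0},\dots,F_{x^N})$. This defines a continuous map of the compact convex set $\mathcal G^{N+1}$ into itself. By the Schauder–Tychonoff theorem it has a fixed point.

For the corresponding problem, $F_{x^k}$ is one of the objectives for every $k$. If $x^k\in V_k$, Proposition 1(i) gives $v(x^k)=P(x^k)\in V_{k+1}$. By induction, $x^N\in V_N$ and $\|v(x^N)\|\ge1$.

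Now take $N$ steps $z\mapsto z+P(z)/L$ from $x^N$. Each starts in $V_{2N-1}$ and decreases every objective by at least $1/(2L)$. Hence (13) holds. □

## 4 The lower bound: strongly convex case

Adding a quadratic term to the objectives changes the direction (1), so the usual regularization argument is not available. We use instead copies of the field $P$ at all scales $2^j$. A query far from the origin switches on a copy of comparable scale.

Keep the objects of Proposition 3, and set

$$D=\lceil\log_4\Lambda\rceil,\qquad\Gamma=4^8D,\qquad\varepsilon=\frac1{8\Gamma},\qquad\delta=\frac1{32\Gamma},\qquad\mu_0=\frac1{256\Gamma^3}.$$

Let $H$ be the Hilbert sum of $\ell^2$, $\mathbb R$ and countably many copies of $\mathbb R^d$. Write its points as $x=(x_*,t,x_0,x_1,\dots)$. Let $H_k$ be the subspace on which every $x_j$ belongs to $V_k$. Define

$$\nu(x)=\big(64^2+\varepsilon^2\|x\|^2+\Lambda\|x_-\|^2\big)^{1/2},\qquad b_j(x)=2^{-j}\nu(x)+E(2^{-j}x_j)-10,$$

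$$\Psi=\nu^2+\sum_{j\ge0}4^jh(b_j),\qquad\tau=\log_4\Psi,\qquad\theta_j=h'\Big(\frac{\tau-j-5}D\Big).$$

With $P_j=P(2^{-j}x_j)$, put

$$Q(x)=\big(0,\ \sqrt\Psi,\ (\theta_j2^jP_j)_{j\ge0}\big),\qquad\Delta(x)=\sum_{j\ge0}\theta_j4^j\|P_j\|^2.$$

The field $Q$ has nonnegative components, $Q(H_k)\subset H_{k+1}$, and $\|Q\|\ge64$.

To prove that a continuous convex function is $B$-smooth, we will bound by $B$ its second derivative along lines of unit speed. The first derivatives involved are locally Lipschitz, so a bound almost everywhere suffices.

**Proposition 5.**

i) *$\Psi$ is convex and $B_0$-smooth with $B_0=201\Lambda$, and $\nu^2\le\Psi\le4\nu^2$.*

ii) *$\Psi\le\|Q\|^2\le\Psi+\Delta\le\min\{\Gamma\Delta,\ 2\Lambda\Psi\}$. Moreover, $\|Q(0)\|^2\le8\cdot64^2$.*

iii) *$\langle\nabla\Psi,Q\rangle\le-\Delta/2$ on $H_{2N-1}$.*

*Proof.* i) The functions $\nu$ and $b_j$ are convex, hence so is $\Psi$. By Proposition 3(iii),

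$$2^{-j}\nu-10\le b_j\le2^{-j}\nu+4^{-j}\Lambda\|(x_j)_-\|^2-2.$$

Thus $h(b_j)=0$ if $2^j\ge\nu$, and $h'(b_j)=1$ if $2^{-j}\nu\ge11$. Since $\sum_{2^j<\nu}2^j\le2\nu$, we get $\Psi\le\nu^2+2\nu^2+\Lambda\|x_-\|^2\le4\nu^2$.

Along a line we have $(\nu^2)''\le4\Lambda$, $(\nu')^2\le2\Lambda$ and $\nu''\le2\Lambda/\nu$. Hence $\sum_j4^jh'(b_j)b_j''\le4\Lambda+\Lambda$. At most four indices have $0<b_j<1$. For each of them $E(2^{-j}x_j)\le11$, so fact (c) gives $4^j(b_j')^2\le2(2\Lambda+22\Lambda)$. Altogether $\Psi''\le(4+5+192)\Lambda$.

ii) The first two inequalities are clear. Since $\tau\ge6$, the index $j=\lfloor\tau\rfloor-6$ is nonnegative. It satisfies $\theta_j\ge1/D$ and $4^j\ge4^{-7}\Psi$. So $\Psi\le4^7D\Delta$, and $\Psi+\Delta\le\Gamma\Delta$.

Next, $\theta_j>0$ implies $4^{j+5}<\Psi$, so $\sum_{\theta_j>0}4^j\le\Psi/2$. By Proposition 3(i), $\Delta\le\Lambda\Psi$ and $\Delta(0)\le\Psi(0)\le4\cdot64^2$. This gives the remaining bounds.

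iii) Since $Q$ has nonnegative components, $\langle\nabla\nu,Q\rangle\le\varepsilon\|Q\|$. If $\theta_j>0$, then $4^{j+5}<4\nu^2$, and so $h'(b_j)=1$. Using Proposition 3(iii), the bound $\nu\le\|Q\|$, and (ii), we obtain

$$\langle\nabla\Psi,Q\rangle\le4\varepsilon\nu\|Q\|-\Delta\le(4\varepsilon\Gamma-1)\Delta=-\Delta/2.\qquad\square$$

We now define the objectives. Fix $y\in H$, and let bars denote values at $y$. Put

$$\psi(x)=\frac{\Psi(x)}{\bar\Psi}-1+\frac{\delta\|x-y\|}{\sqrt{\bar\Psi}},$$

$$\Phi_y(x)=-\sqrt{\bar\Psi}\,t+\sum_{j\ge0}\bar\theta_j4^jF_{2^{-j}y_j}(2^{-j}x_j)+\frac{\mu_0}2\|x-y\|^2+8\Gamma\bar\Psi\,h(\psi(x)).\tag{14}$$

**Proposition 6.** *The functions $\Phi_y$ are $\mu_0$-strongly convex and $B$-smooth, where $B=O(\Lambda\log\Lambda)$ does not depend on $y$. The family $\{\Phi_y\}$ realizes $Q$.*

*Proof.* Strong convexity is clear. The first three terms of (14) are together $(\Lambda+1)$-smooth.

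For the last term, consider a line that avoids $y$. Where $0<\psi<1$ we have $\Psi<2\bar\Psi$, so fact (c) gives $|\psi'|\le3\sqrt{B_0/\bar\Psi}$. The same bound holds on rays from $y$. Since $\psi(y)=0$, it follows that $h'(\psi(x))\le3\sqrt{B_0/\bar\Psi}\,\|x-y\|$. Therefore

$$\big(\bar\Psi h(\psi)\big)''\le9B_0+h'(\psi)\Big(B_0+\frac{\delta\sqrt{\bar\Psi}}{\|x-y\|}\Big)\le13B_0.$$

Lines through $y$ are limits of such lines. So we may take $B=\Lambda+1+104\Gamma B_0$. The last two terms of (14) are minimized at $y$, and hence $\nabla\Phi_y(y)=-Q(y)$.

It remains to prove the inequality in (12), for $x\in H_{2N-1}$ with $x\ne y$. By Propositions 3(ii) and 5(iii),

$$\langle\nabla\Phi_y(x),Q\rangle+\|Q\|^2\le T_1+T_2+T_3,$$

where

$$T_1=\sqrt\Psi\big(\sqrt\Psi-\sqrt{\bar\Psi}\big)+\sum_j\theta_j(\theta_j-\bar\theta_j)4^j\|P_j\|^2,$$
$$T_2=\mu_0\langle x-y,Q\rangle,\qquad T_3=8\Gamma h'(\psi)\Big(-\frac\Delta2+\delta\sqrt{\bar\Psi}\,\|Q\|\Big).$$

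Write $r=\Psi/\bar\Psi$ and $\xi=\delta\|x-y\|/\sqrt{\bar\Psi}$, so that $\psi=r-1+\xi$. Recall that $\varepsilon\|x\|\le\sqrt\Psi$ and $\varepsilon\|y\|\le\sqrt{\bar\Psi}$. By Proposition 5(ii),

$$\sqrt{\bar\Psi}\,\|Q\|\le2\Gamma\Delta\quad\text{and}\quad T_3\le-2\Gamma h'(\psi)\Delta\qquad\text{if }r\ge\tfrac14.\tag{15}$$

*Case 1: $r\ge1$.* Both $1-r^{-1/2}$ and $\theta_j-\bar\theta_j$ are at most $h'(r-1)\le h'(\psi)$. Hence

$$T_1\le h'(\psi)(\Psi+\Delta)\le\Gamma h'(\psi)\Delta.$$

Also $\|x-y\|\le\min\{\psi/\delta,\,2/\varepsilon\}\sqrt\Psi\le h'(\psi)\sqrt\Psi/\delta$. As $\mu_0\le\delta$, this gives $T_2\le\Gamma h'(\psi)\Delta$. By (15), the sum is nonpositive.

For the other two cases we first establish that

$$\xi\le\frac12,\qquad-T_1\ge\frac{1-r}4\Big(\sqrt{\Psi\bar\Psi}+\frac\Delta D\Big)\qquad\text{if }r<1.\tag{16}$$

The first bound holds because $\xi\le2\delta/\varepsilon$. For the second, note that $\bar\theta_j\ge\theta_j$ for all $j$. Let $I$ be the set of indices with $\theta_j>0$ and $j\ge\tau-4-D$. Let $\Delta_I$ be their contribution to $\Delta$. For $j\in I$ we have $\theta_j\le1-1/D$, and so

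$$\bar\theta_j-\theta_j\ge\frac{\min\{\log_4(1/r),1\}}D\ge\frac{1-r}{2D}.$$

The other indices contribute at most $\Lambda\sum_{j<\tau-4-D}4^j\le\Psi$ to $\Delta$. Thus $\Delta\le\Delta_I+\sqrt{\Psi\bar\Psi}$. Since $1-\sqrt r\ge(1-r)/2$, we have $-T_1\ge\frac{1-r}2\big(\sqrt{\Psi\bar\Psi}+\Delta_I/D\big)$, and (16) follows.

*Case 2: $1/4\le r<1$.* Here $\psi<1$, so $\xi\le h'(\psi)+1-r$. By (15),

$$T_2\le\frac{2\mu_0\Gamma}\delta\,\xi\Delta\le\frac{h'(\psi)+1-r}{4\Gamma}\,\Delta.$$

By (15) and (16), this is at most $-T_3-T_1$.

*Case 3: $r<1/4$.* Here $\psi<0$, so $T_3=0$. The components of $Q$ are nonnegative, and $\Lambda\|y_-\|^2\le\bar\Psi$. So Proposition 5(ii) gives

$$T_2\le\mu_0\big(\|x\|+\|y_-\|\big)\|Q\|\le\frac{\Delta}{32\Gamma}+\mu_0\sqrt{2\Psi\bar\Psi}.$$

By (16), this is at most $-T_1$. □

**Theorem 3.** *Let $N\ge1$, $q\ge0$, $m\ge2N+q+2$, $n\ge2m$ and $L/\mu\ge N\omega(N)$. For every direction method with budget $(N,q)$ whose scalar calls are all tests, there is an $f:\mathbb R^n\to\mathbb R^m$ in $\mathcal S(L,\mu)$ such that*

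$$\|v(\hat x)\|>\tfrac13\|v(0)\|>0,\qquad u(\hat x)\ge\frac{u(0)}{\omega(N)}.$$

*Proof.* A test attains its supremum over any family. So Proposition 4 applies to the family of Proposition 6, with $g=64$. Composition with an isometry preserves smoothness and strong convexity, and the resulting problem lies in $\mathcal S(B,\mu_0)$.

We have $B/\mu_0=O(\Lambda\log^4\Lambda)$, so $8B/\mu_0\le N\omega(N)$ if $c_0$ is large enough. After multiplying all objectives by a constant, we may assume that $L=B$. Then $\mu\le\mu_0$, and the problem lies in $\mathcal S(L,\mu)$.

Proposition 5(ii) gives $64^2\le\|v(0)\|^2\le8\cdot64^2$, whereas $\|v(\hat x)\|\ge64$. Finally, by Proposition 4 and (4),

$$\frac{u(\hat x)}{u(0)}\ge\frac{64^2N/(2B)}{8\cdot64^2/(2\mu_0)}=\frac{N\mu_0}{8B}\ge\frac1{\omega(N)}.\qquad\square$$

The largest $N$ with $N\omega(N)\le\kappa$ is $\kappa^{1-o(1)}$. By Proposition 1(ii), $O(\kappa\log2\kappa)$ direction calls suffice to divide $\|v\|$ by three. So the exponent of $\kappa$ in Theorem 3 is optimal.

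## 5 Final remarks

In [7], the cost of avoiding a fixed scalarization is identified as the need to solve a nonsmooth subproblem at each iteration. With many objectives there is a second cost, which remains even if the subproblem is solved for free. On $\mathcal S(L,\mu)$ one can freeze the weights given by (1) at $x^0$ and apply Nesterov's method to that weighted sum. This divides $\|v\|$ by three with $O(\sqrt\kappa\log2\kappa)$ gradients. The methods of Theorem 3, which let (1) choose the weights at every point, need $\kappa^{1-o(1)}$ directions. In the convex case, Theorem 1 shows that the rate obtained in [13, 15] cannot be reached, uniformly in $m$, from the unmodified subproblem and scalar calls.

Our results have several limits. The number of objectives grows with the budget, and we do not determine the optimal rate for a fixed $m$. The methods are deterministic. In Theorems 1 and 3 they see function values only through (2), and not as a full vector. Methods which change the subproblem, for instance by rescaling individual objectives, are not covered. Finally, the constant $c_0$ is large, so the bounds are asymptotic. We do not know whether $\omega(N)$ can be replaced by a constant.
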